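# Minimax tests of the linearity condition in dimension reduction with standardized covariates

Claude

*Autonomous unpublished manuscript*

## Summary

The linearity condition behind inverse regression is widely regarded as uncheckable, because it refers to the unknown subspace. We show that it can be checked, and determine how well. We consider $n$ observations on $p$ standardized covariates under sub-Gaussian density and moment bounds, with a known structural dimension $d$ and an inverse regression matrix of rank $d$. We construct a test whose level requires no smoothness of the link. Suppose further that the link is smooth and identifiable, that the departure from linearity has Sobolev smoothness $t\ge1$, and that either the link is monotone or the departure is below a fixed constant. The test then attains the minimax separation rate outside a narrow range of $p$, in which it loses at most a logarithmic factor. The rate is $(p^{1/2}/n)^{2t/\{4t+\max(d,4)\}}$ for small $p$ and $\{\log(1+p/n)/\log n\}^{t/2}$, truncated at one, for large $p$. Under these assumptions, vanishing departures can be detected if and only if $p\le n^{1+o(1)}$, so the condition can be checked in samples too small to estimate the subspace. Large departures with nonmonotone links can also be detected when $n/p$ is large, but may be undetectable when $n/p$ is small.

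*Some key words:* Dimension reduction; Inverse regression; Linearity condition; Minimax testing; Separation rate; U-statistic.

## 1. Introduction

Let $X$ be a $p$-dimensional covariate vector with mean zero and identity covariance, and let the response depend on $X$ through $\beta^{\mathrm T}X$, where the $p\times d$ matrix $\beta$ has orthonormal columns. The linearity condition states that $E(X\mid\beta^{\mathrm T}X)=\beta\beta^{\mathrm T}X$. It allows ordinary least squares (Li & Duan, 1989), sliced inverse regression (Li, 1991) and their many descendants to recover the column space of $\beta$ from simple moments.

Support for the condition has been indirect. Requiring it for every $\beta$ amounts to elliptical symmetry (Eaton, 1986), which is much more than is needed. It holds approximately for most $\beta$ when $p$ is large (Hall & Li, 1993; Steinberger & Leeb, 2018), but this does not cover the particular $\beta$ at hand. A direct check appears circular, since $\beta$ is unknown and its usual estimator presumes the condition; see Portier & Delyon (2011). Ma & Zhu (2012) removed the condition by nonparametric smoothing, and Ma & Zhu (2013) showed that doing so reduces the asymptotic variance even when the condition is true. They acknowledged its computational advantage, but set against this that it cannot be checked.

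We ask whether data can reveal if linearity holds at the true subspace, and how small a departure they can reveal. Two models show the difficulties:

$$\text{Model I}:\ Y=X_1+\tau X_2+\varepsilon,\qquad \text{Model II}:\ E(Y\mid X)=\tfrac12\sin\{\kappa(X_1+X_2)\}.$$

In Model I, let $E(X_2\mid X_1)=0$, and let $\mathrm{var}(X_2\mid X_1)$ oscillate at a high frequency $\Omega$. Linearity holds when $\tau=0$, but a small $\tau$ creates a departure of order $\tau\Omega$. Uncertainty about the subspace is therefore amplified. In Model II, the law of $X_2$ can be chosen so that inverse regression returns the first axis. Linearity holds exactly at that wrong direction and fails at the true one.

We solve the testing problem for standardized covariates and known $d$, under sub-Gaussian, rank, smoothness and identifiability conditions. When the link is monotone or the departure is below a fixed constant, the minimax rate has two regimes.

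For small $p$, not knowing $\beta$ raises the effective dimension of the problem from $d$ to $\max(d,4)$. Thus for $d\le3$ it has a polynomial cost even when $p$ is fixed.

For large $p$, the rate is that of a deconvolution problem, and it tends to zero as long as $p\le n^{1+o(1)}$. In contrast, consistent estimation of an unrestricted subspace needs $p=o(n)$ (Lin et al., 2018, 2021). We also show that the restriction to monotone links or small departures can be dropped when $n/p$ is large, and cannot be dropped when $n/p$ is small.

Specification tests for index models (Stute & Zhu, 2005; Guo et al., 2016) examine the regression of $Y$ on $X$, rather than the covariates along the true index. Classical minimax testing (Guerre & Lavergne, 2002; Ingster & Suslina, 2003) treats an observed conditioning variable. We know of no earlier separation rate for the linearity condition.

Several of our tools are borrowed. Exponential test functions go back to Bierens (1990), and the density-weighted distance to Zheng (1996). Unbiased estimation of polynomial approximations follows Lepski et al. (1999) and Cai & Low (2011). Kong & Valiant (2018), the work closest in spirit, estimated explained variance from fewer than $p$ observations. Sawaya et al. (2024) treated an estimated index as a covariate measured with error, and Butucea (2007) studied testing under such errors. Our use of monotonicity adapts an argument of Kalai & Sastry (2009). The lower bounds use dense priors as in Ingster et al. (2010), and hidden directions with matched moments as in Diakonikolas et al. (2017).

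## 2. Some preliminaries

We observe $n$ independent copies of $(X,Y)$, with $p>d$. As in the main development of Ma & Zhu (2013), $E(X)=0$ and $\mathrm{cov}(X)=I_p$. Let $G=g(Y)\in\mathbb R^d$ be a given vector of scores, such as slice indicators or, when $d=1$, the response itself. We assume that

$$E(G\mid X)=F(U),\qquad U=\beta^{\mathrm T}X,\tag{1}$$

for an unknown link $F$. This holds for every $g$ when $\beta$ spans the central subspace. Inverse regression estimates the column space of $\Gamma=E(XG^{\mathrm T})$.

Write $|\cdot|$ for the Euclidean norm of a vector, matrix or tensor, and $Q_B$ for the projection onto the orthogonal complement of the columns of $B$. Let $f$ be the density of $U$, and define

$$r(u)=f(u)E(Q_\beta X\mid U=u),\qquad \Delta^2=\int|r(u)|^2\,du,\qquad \theta=|Q_\Gamma\beta|.$$

Linearity holds if and only if $\Delta=0$. The quantity $\theta$ is the population bias of inverse regression.

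The Appendix lists four regularity conditions, governed by one constant $L$. Condition A1 is a sub-Gaussian density bound on projections of $X$. Condition A2 bounds the second moment of $G$ and keeps $\Gamma$ of full rank. Condition A3 makes the link smooth and the subspace identifiable. Condition A4 gives $r$ Sobolev smoothness $t\ge1$.

Let $\mathcal P$ be the class of laws satisfying all four conditions. Let $\mathcal P_{\rm loc}$ be the subclass with $\Delta\le\delta_0$, where $\delta_0>0$ is the constant in Proposition 1. Let $\mathcal P_{\rm mon}$ be the subclass whose link is monotone, in the sense that for some $d\times d$ matrix $A$ with $|A|\le L$,

$$(u-v)^{\mathrm T}A\{F(u)-F(v)\}\ge|u-v|^2e^{-L(1+|u|+|v|)}\qquad(u,v\in\mathbb R^d).\tag{2}$$

Linear, logistic and multinomial logistic links satisfy (2).

Fix $\alpha\in(0,1)$. For a class $\mathcal Q$, the minimax separation $\Delta^*(\mathcal Q)$ is the infimum of those $\delta$ for which some test of $\Delta=0$ against $\Delta\ge\delta$ has maximal type I and type II error probabilities over $\mathcal Q$ summing to at most $\alpha$. Put

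$$D=\max(d,4),\qquad\gamma=\frac{4t+D-4}{4t+D-2},$$

fix an arbitrarily small $\eta>0$, and define

$$\rho=\begin{cases}(p^{1/2}/n)^{2t/(4t+D)},&p\le n^\gamma,\\[2pt] \min\big[1,\{\log(1+p/n)/\log n\}^{t/2}\big],&p\ge n^{\gamma+\eta}.\end{cases}\tag{3}$$

Positive constants $c,C$ depend only on $d,t,L,\alpha,\eta$ and may change from line to line. Throughout, $n$ exceeds such a constant, and $\asymp$ denotes equality up to such constants.

## 3. An optimal test of the linearity condition

We first remove the circularity. Let $G_+=(1,G^{\mathrm T})^{\mathrm T}$ and

$$N(\zeta)=E\{Q_\Gamma XG_+^{\mathrm T}\exp(\zeta^{\mathrm T}\Gamma^{\mathrm T}X)\}\qquad(\zeta\in\mathbb C^d).$$

This function involves $\Gamma$ but not $\beta$. Under linearity, $\Gamma$ and $\beta$ span the same space and $N=0$.

Let $\Omega=2^{k_0}$ for an integer $k_0\ge0$. With $\lambda$ ranging over $\{-1,0,1\}^d$, define

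$$\|N\|_k^2=\sum_\lambda\int_{|\omega|\le2^k}|N(\lambda+i\omega)|^2d\omega,\qquad\mathcal T=\sum_{k=0}^{k_0}w_k\|N\|_k^2,$$

where $w_k=\Omega^216^{-k}$ for $k<k_0$ and $w_{k_0}=1$. The next result shows that $\mathcal T$, although computed at a possibly wrong subspace, controls both the departure at the true subspace and the bias.

**Proposition 1.** *There are constants $\theta_0,\delta_0>0$ such that, in $\mathcal P$, $\Delta\le\delta_0$ implies $\theta\le\theta_0$. If a law in $\mathcal P$ has $\theta\le\theta_0$ or satisfies (2), then*

$$\Delta+\Omega\theta\le C(\mathcal T^{1/2}+\Omega^{-t}).$$

Substituting an estimator of $\Gamma$ into $N$ would introduce an error of order $(p/n)^{1/2}$, which is too large. We instead estimate a polynomial approximation without bias. Let $e_M(z)=\sum_{j=0}^Mz^j/j!$, where $M=\lceil C_0\Omega^2\rceil$ and $C_0$ is a large constant. Split the sample into two halves, and each half into $2d+2$ blocks of size $m\asymp n$. Within each half we take three steps.

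First, the matrix

$$\Pi=\det(\Gamma^{\mathrm T}\Gamma)Q_\Gamma=\det(\Gamma^{\mathrm T}\Gamma)I_p-\Gamma\,\mathrm{adj}(\Gamma^{\mathrm T}\Gamma)\Gamma^{\mathrm T}$$

is a sum of products, each containing $2d$ columns of $\Gamma$. In each product, replace the $l$th factor by its sample mean over block $l$. This gives an unbiased estimator $\hat\Pi$.

Second, with $I$ ranging over subsets of block $2d+1$, set

$$\hat e(\zeta,x)=\sum_{j=0}^M\frac1{j!}\binom mj^{-1}\sum_{|I|=j}\ \prod_{l\in I}(\zeta^{\mathrm T}G_l)(X_l^{\mathrm T}x).$$

This is unbiased for $e_M(\zeta^{\mathrm T}\Gamma^{\mathrm T}x)$.

Third, let $\hat S(\zeta)$ be the mean of $X_lG_{+l}^{\mathrm T}\hat e(\zeta,X_l)$ over the last block, and put $\hat N=\hat\Pi\hat S$.

The two halves give independent copies $\hat N_1$ and $\hat N_2$. Our statistic is

$$T=\sum_{k=0}^{k_0}w_k\,\mathrm{Re}\langle\hat N_1,\hat N_2\rangle_k.$$

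The sums over $I$ are elementary symmetric polynomials, and the integrands are polynomials in $\omega$. For fixed $d$, computing $T$ therefore takes a number of arithmetic operations polynomial in $n$ and $p$.

**Proposition 2.** *Assume Conditions A1 and A2 and $\Omega^2\le cn$. Then $E(T)=0$ under linearity. In general, $E(T)\ge\max(0,c\mathcal T-C\Omega^{-2t})$ and*

$$\mathrm{var}(T)^{1/2}\le\nu+\{2\nu E(T)\}^{1/2},\qquad\nu=C\,\Omega^{D/2}(1+p/n)^{C\Omega^2}p^{1/2}/n.$$

Take $\Omega$ to be the largest power of two not exceeding $c_1\rho^{-1/t}$, and reject linearity when $T>C_1\Omega^{-2t}$. Here $c_1$ is a small constant and $C_1$ a large one. If $c_1\rho^{-1/t}<1$, never reject.

**Theorem 1.** *Let $p$ lie in either range in (3).*

(i) *Under linearity and Conditions A1 and A2 alone, the test rejects with probability at most $\alpha/4$.*

(ii) *For every law in $\mathcal P_{\rm loc}\cup\mathcal P_{\rm mon}$ with $\Delta\ge C\rho$ or $\theta\ge C\rho^{1+1/t}$, it rejects with probability at least $1-\alpha/4$.*

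*Remark 1.* Let $d\le4$. The bias threshold $\rho^{1+1/t}$ equals $p^{1/4}n^{-1/2}$ in the first range, and is at most $p/(n\log n)$ in the second. If $p\to\infty$ and $p=O(n)$, both are of smaller order than the usual sampling error $(p/n)^{1/2}$ of inverse regression. Within $\mathcal P_{\rm loc}\cup\mathcal P_{\rm mon}$, a violation is thus detected before its bias becomes comparable with that error.

Our main result states that no test has a better separation rate. For the lower bounds we take $Y=G$, and we assume that $L$ exceeds a constant depending on $d$ and $t$.

**Theorem 2.** *Let $p$ lie in either range in (3). Then*

$$\Delta^*(\mathcal P_{\rm loc})\asymp\Delta^*(\mathcal P_{\rm mon})\asymp\rho.$$

*If in addition $n\ge Cp$, then $\Delta^*(\mathcal P)\asymp\rho$.*

*Remark 2.* For every $p$ with $n^\gamma<p\le n$, the proofs give the lower bound $c\{p/(n\log n)\}^{t/2}$ and, with $\Omega\asymp(n/p)^{1/2}$, the upper bound $C(p/n)^{t/2}$. In the range omitted from (3), the rate is therefore determined up to a logarithmic factor. It follows that $\Delta^*(\mathcal P_{\rm loc})$ and $\Delta^*(\mathcal P_{\rm mon})$ tend to zero if and only if $\limsup\log p/\log n\le1$. For example, both are of order $(\log\log n/\log n)^{t/2}$ when $p\asymp n\log n$.

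The last assertion of Theorem 2 uses an additional search over subspaces, which is not claimed to run in polynomial time. Its sample size requirement is needed. The companion condition of constant variance, $\mathrm{cov}(X\mid U)=Q_\beta$, also cannot be checked when $n/p$ is small.

**Theorem 3.** *Let $n\le cp$.*

(i) $\Delta^*(\mathcal P)\ge c$.

(ii) *Even if $\beta$ is known and linearity holds, every test of constant variance against $E\|\mathrm{cov}(X\mid U)-Q_\beta\|_{\rm op}^2\ge c$ has maximal error probabilities over $\mathcal P_{\rm mon}$ summing to more than $\alpha$.*

## 4. Discussion

The usual argument against checking linearity is that one must first know the subspace. Proposition 1 shows that it is enough to examine the subspace that inverse regression targets, when the link is monotone or the departure is small. Proposition 2 shows that even this subspace need not be estimated consistently. Together with Theorem 3, this has an unexpected consequence when $n\ll p\le n^{1+o(1)}$. Within $\mathcal P$, every departure between $C\rho$ and $\delta_0$ can be detected, while some larger ones cannot. A small departure keeps inverse regression near the truth, whereas a large one can move it to another direction at which linearity holds.

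Several limitations remain. Known standardization is a real assumption when $p$ is large, and we have not treated an estimated covariance matrix. The test uses $d$, $t$ and $L$, and its critical value comes from a variance bound, so practical calibration requires further work. Near $p=n^\gamma$ our bounds differ by a logarithmic factor. For constant variance we have proved only the impossibility statement in Theorem 3.

## Appendix

### List of regularity conditions

Here $B$ ranges over the $p\times d$ matrices with orthonormal columns.

*Condition A1.* For all $B$ and $v\in\mathbb R^p$, the measure $\mathcal A\mapsto E\{e^{v^{\mathrm T}X}1(B^{\mathrm T}X\in\mathcal A)\}$ has a Lebesgue density bounded by $Le^{L|v|^2}$.

*Condition A2.* We have $E(|G|^2\mid X)\le L(1+|U|^2)$, and the smallest singular value of $\Gamma$ is at least $1/L$.

*Condition A3.* The derivatives of $F$ of orders one to three are bounded by $L$. For all $B$ and all measurable $h$, $E|F(U)-h(B^{\mathrm T}X)|^2\ge|Q_B\beta|^2/L$.

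*Condition A4.* The transform $\tilde r(\omega)=\int e^{i\omega^{\mathrm T}u}r(u)\,du$ satisfies $\int|\omega|^{2t}|\tilde r(\omega)|^2d\omega\le L$.

Condition A1 holds, for example, if all $(d+1)$-dimensional marginal densities of $X$ lie under a common Gaussian envelope.

### Technical details

Since $\mathrm{cov}(X)=I_p$, Bessel's inequality gives $|E(X\otimes W)|^2\le E|W|^2$ for any random tensor $W$. In particular, $|\Gamma|\le C$. Write $[W]_B(u)=f_B(u)E(W\mid B^{\mathrm T}X=u)$, where $f_B$ is the density of $B^{\mathrm T}X$.

**Lemma A1.** *Under Conditions A1 and A2, $Ee^{v^{\mathrm T}X}\le Ce^{C|v|^2}$ for all $v$. For fixed $\kappa\ge0$, almost every $u$, all unit vectors $v$ and all integers $j\ge0$,*

$$\big[\{1+(v^{\mathrm T}X)^2\}|X|^{2j}|G_+|^2e^{\kappa|B^{\mathrm T}X|}\big]_B(u)\le C^{j+1}(p+j)^je^{-|u|^2/C}.\tag{A1}$$

*Moreover, for any random tensor $W$,*

$$|[X\otimes W]_B(u)|^2\le C\,[\,|W|^2]_B(u).\tag{A2}$$

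*In particular, $|r(u)|\le Ce^{-|u|^2/C}$ and $\Delta\le C$.*

*Proof of Lemma A1.* For almost every $u$, the bound in Condition A1 holds on a countable dense set of $v$, and hence for all $v$ by Fatou's lemma. Replacing $v$ by $v+Bu/(4L)$ gives

$$[e^{v^{\mathrm T}X}]_B(u)\le L\exp\{2L|v|^2-|u|^2/(8L)\}.$$

Integration over $u$ proves the first claim.

Let $\mu_u$ be the conditional law of $X$ multiplied by $f_B(u)e^{|u|^2/(8L)}$. It has mass at most $L$, and unit linear forms have uniformly bounded moments of each fixed order under it. Integrating its Laplace transform over a normal vector $v$ with small variance gives $\int e^{c|x|^2}d\mu_u\le Ce^{Cp}$. Hence $\int|x|^{2j}d\mu_u\le C^{j+1}(p+j)^j$. Condition A2 and Hölder's inequality now give (A1).

For scalar $W$, (A2) follows by applying the Cauchy–Schwarz inequality to $[v^{\mathrm T}XW]_B$ and maximizing over unit $v$. Summing over entries gives the general case. □

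*Proof of Proposition 1.* Conditions A2 and A3 give $|F(u)|\le C(1+|u|)$. By the Gaussian envelope of $r$ and Hölder's inequality,

$$\theta\le L|Q_\beta\Gamma|=L\Big|\int rF^{\mathrm T}\Big|\le C\Delta^{1/2}.\tag{A3}$$

This proves the first assertion once $\theta_0$ has been chosen.

We next compare the two subspaces. Rotation through their principal angles gives a path $B_s$ $(0\le s\le1)$ of matrices with orthonormal columns, with $B_0=\beta$, $|\dot B_s|\le C\theta$ and $\Gamma=B_1R$. The singular values of $R$ lie in $[c,C]$. Put

$$N_s(\zeta)=E\{Q_{B_s}XG_+^{\mathrm T}\exp(\zeta^{\mathrm T}R^{\mathrm T}B_s^{\mathrm T}X)\},$$

so that $N_1=N$. Differentiation in $s$ produces two terms. One replaces $Q_{B_s}$ by its derivative, and the other inserts the factor $\zeta^{\mathrm T}R^{\mathrm T}\dot B_s^{\mathrm T}X$. Apart from a factor linear in $\zeta$, both are Fourier transforms at $R\omega$ of functions bounded by $C\theta e^{-|u|^2/C}$, by (A1) and (A2). Plancherel's theorem and integration over $s$ yield

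$$\sum_\lambda\int_{\mathbb R^d}\frac{|(N-N_0)(\lambda+i\omega)|^2}{(1+|\omega|)^2}\,d\omega\le C\theta^2.\tag{A4}$$

The first column of $N_0(i\omega)$ is $\tilde r(R\omega)$. Condition A4 and (A4) therefore give

$$\Delta\le C(\|N_0\|_{k_0}+\Omega^{-t})\le C(\mathcal T^{1/2}+\Omega\theta+\Omega^{-t}).\tag{A5}$$

By (1), $N_0(\lambda+i\omega)$ is the transform of $r(u)\{1,F(u)^{\mathrm T}\}e^{\lambda^{\mathrm T}R^{\mathrm T}u}$. Hölder's inequality and the envelope of $r$ also give

$$\Big\{\sum_\lambda\int_{\mathbb R^d}|N_0|^2d\omega\Big\}^{1/2}\le C\Delta^{1-1/(2t)}\le C\Omega^{1/2}(\Delta+\Omega^{-t}).\tag{A6}$$

It remains to bound $\theta$. Let $Z=\Gamma^{\mathrm T}X$ and $V=\beta^{\mathrm T}\Gamma(\Gamma^{\mathrm T}\Gamma)^{-1}Z$. Then $U-V=\beta^{\mathrm T}Q_\Gamma X$, so $E|U-V|^2=\theta^2$ and $E|U-V|^4\le C\theta^4$. Condition A3, Taylor's theorem and (1) give

$$\theta^2/L\le E|F(U)-F(V)|^2\le E[\{G-F(V)\}^{\mathrm T}F'(V)(U-V)]+C\theta^3,$$

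where $F'$ is the Jacobian. Choose $\theta_0$ so that the last term is at most $\theta^2/(2L)$ when $\theta\le\theta_0$.

If instead (2) holds, the Cauchy–Schwarz inequality gives

$$c\theta^2\le\frac{(E|U-V|)^2}{Ee^{L(1+|U|+|V|)}}\le E[(U-V)^{\mathrm T}A\{G-F(V)\}].$$

In either case, $c\theta^2\le E\{G_+^{\mathrm T}H(Z)\beta^{\mathrm T}Q_\Gamma X\}$ for a matrix function $H$ whose derivatives of orders zero to two are bounded by $C(1+|z|)$.

Write $H(z)=J(z)\sum_\lambda e^{\lambda^{\mathrm T}z}$. The sum equals $\prod_j(1+2\cosh z_j)$, so $J$ and its first two derivatives decay exponentially. Hence $\int(1+|\omega|)^4|\tilde J|^2\le C$. Since $|\beta^{\mathrm T}N|\le\theta|N|$, Parseval's identity gives

$$\theta\le C\sum_\lambda\int|\tilde J(-\omega)|\,|N(\lambda+i\omega)|\,d\omega.$$

The region $|\omega|\le\Omega$ contributes at most $C(\sum_k16^{-k}\|N\|_k^2)^{1/2}\le C\mathcal T^{1/2}/\Omega$. On $|\omega|>\Omega$, use $|N|\le|N-N_0|+|N_0|$ with (A4) and (A6). We obtain

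$$\theta\le C\mathcal T^{1/2}/\Omega+C\theta/\Omega+C\Omega^{-3/2}(\Delta+\Omega^{-t}).$$

Together with (A5), this proves the result when $\Omega$ exceeds a constant. For smaller $\Omega$ it holds because $\Delta$ and $\theta$ are bounded. □

*Proof of Proposition 2.* Fix $k$, put $b=2^k$, and regard the space with norm $\|\cdot\|_k$ as a real Hilbert space. We shall bound the Hilbert–Schmidt norm of $\mathrm{cov}(\hat N)$, using the inequality $\|\mathcal C\|_{\rm HS}^2\le\|\mathcal C\|_{\rm op}\mathrm{tr}(\mathcal C)$ for covariance operators.

Let $V_l=X_lG_l^{\mathrm T}-\Gamma$. Lemma A1 gives $\mathrm{cov}\{\mathrm{vec}(V_l)\}\le CI$. Binomial expansion gives the Hoeffding decomposition

$$\hat e(\zeta,x)=\sum_{j=0}^Me_{M-j}(\zeta^{\mathrm T}\Gamma^{\mathrm T}x)\frac1{j!}\binom mj^{-1}\sum_{|I|=j}\prod_{l\in I}x^{\mathrm T}V_l\zeta.\tag{A7}$$

With $Z=\Gamma^{\mathrm T}X$, define

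$$\Psi_j(\zeta)=e_{M-j}(\zeta^{\mathrm T}Z)\,XG_+^{\mathrm T}\otimes(X\zeta^{\mathrm T})^{\otimes j},\qquad\pi_j=C^{j+1}(p+j)^jb^{2j}.$$

For $\|A\|_k=1$, let $\langle A,\Psi_j\rangle$ be the tensor obtained by pairing $A$ with the first factor and integrating over $\zeta$. We claim that

$$E\|\Psi_j\|_k^2\le pb^d\pi_j,\quad\|E\Psi_j\|_k^2\le\pi_j,\quad E|\langle A,\Psi_j\rangle|^2\le\pi_j,\quad|E\langle A,\Psi_j\rangle|^2\le\pi_j/p,\tag{A8}$$

where the last bound is for $j\ge1$.

Suppose first that $e_{M-j}$ is replaced by the exponential. The first bound follows from (A1). The second follows from Plancherel's theorem, (A2) and (A1). For the third, the function

$$a_\lambda(z)=\int_{|\omega|\le b}\overline{A(\zeta)}\otimes\zeta^{\otimes j}e^{i\omega^{\mathrm T}z}d\omega,\qquad\zeta=\lambda+i\omega,$$

satisfies $\int|a_\lambda|^2\le C^{j+1}b^{2j}$. Condition on $Z$, apply (A1) to the linear forms in $X$ with coefficients $a_\lambda(Z)$, and integrate. For the fourth bound, first remove one factor of $X^{\otimes j}$ by Bessel's inequality, and then argue as for the third.

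To account for truncation, use $|e^z-e_l(z)|\le2^{-l}e^{2|z|}$. If $C_0$ is large, the $L_8$ norm of $e^{\zeta^{\mathrm T}Z}-e_{M-j}(\zeta^{\mathrm T}Z)$ is at most $C2^{j-M}e^{C\Omega^2}\le C2^je^{-\Omega^2}$. For each fixed $\zeta$, the inequalities of Hölder and Bessel then give the four bounds for the remainder, with an additional factor $4^je^{-2\Omega^2}$. Integration over $\omega$ costs at most $C\Omega^d$. This proves (A8). The case $j=0$ also gives

$$\|E\hat N-\det(\Gamma^{\mathrm T}\Gamma)N\|_k^2\le C\Omega^de^{-2\Omega^2}.\tag{A9}$$

Write $\mathrm{cov}(\hat S)=\mathcal C_1+\mathcal C_2$. Here $\mathcal C_1$ is the covariance of the conditional mean given block $2d+1$, and $\mathcal C_2$ is the expected conditional covariance. Terms in (A7) with different $I$ are uncorrelated. A multilinear form in $j$ of the $V_l$ has second moment at most $C^j$ times the squared norm of its coefficients. Since $M\le m/2$, terms of order $j$ thus enter second moments with weight at most $q_j=(C/n)^j/j!$. By (A8),

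$$\mathrm{tr}(\mathcal C_1)\le\sum_{j=1}^Mq_j\pi_j,\qquad\|\mathcal C_1\|_{\rm op}\le\frac1p\sum_{j=1}^Mq_j\pi_j,$$

$$\mathrm{tr}(\mathcal C_2)\le\frac{pb^d}m\sum_{j=0}^Mq_j\pi_j,\qquad\|\mathcal C_2\|_{\rm op}\le\frac1m\sum_{j=0}^Mq_j\pi_j.$$

Now $(p+j)^j\le2^j(p^j+e^jj!)$, $b^2\le M\le Ccn$ and $M^j/j!\le e^j\binom Mj$. Therefore, with $\Lambda=C(1+p/n)^{C\Omega^2}$,

$$\sum_{j=0}^Mq_j\pi_j\le\Lambda,\qquad\sum_{j=1}^Mq_j\pi_j\le\Lambda b^2p/n.$$

It follows that $\|\mathrm{cov}(\hat S)\|_{\rm HS}\le C\Lambda(b^2+b^{d/2})p^{1/2}/n$. Also, $S=E\hat S$ has $\|S\|_k\le C$.

By independence, $\mathrm{cov}(\hat N)=E\{\hat\Pi\,\mathrm{cov}(\hat S)\hat\Pi^{\mathrm T}\}+\mathrm{cov}(\hat\Pi S)$. The matrix $\hat\Pi$ is multilinear in the independent block means $\hat\Gamma_l$. It satisfies $\|\hat\Pi\|_{\rm op}\le C\prod_l|\hat\Gamma_l|$, and $E|\hat\Gamma_l|^2\le C(1+p/n)$. The Efron–Stein inequality bounds the operator norm of $\mathrm{cov}(\hat\Pi S)$ by $C(1+p/n)^{2d}/n$, and its trace by $p$ times this. After enlarging the constants in $\Lambda$,

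$$\|\mathrm{cov}(\hat N)\|_{\rm HS}\le\nu_k=\Lambda2^{kD/2}p^{1/2}/n.$$

Thus $\mathrm{Re}\langle\hat N_1,\hat N_2\rangle_k$ has mean $\|E\hat N\|_k^2$ and variance at most $\nu_k^2+2\nu_k\|E\hat N\|_k^2$. Since $\sum_kw_k2^{kD/2}\le C\Omega^{D/2}$, the inequalities of Minkowski and Cauchy–Schwarz give the variance bound. The lower bound on $E(T)$ follows from (A9) and Condition A2. Under linearity, $Z$ is a function of $U$ and $E(Q_\Gamma XG_+^{\mathrm T}\mid U)=0$, so $E\hat N=0$. □

*Proof of Theorem 1.* If $c_1\rho^{-1/t}<1$, part (i) is trivial and part (ii) is vacuous for large $C$. Otherwise we show that $\nu\le C\Omega^{-2t}$.

If $p\le n^\gamma$, then $\Omega^2\le n/p$. Hence $(1+p/n)^{C\Omega^2}$ is bounded, and the claim follows from (3).

If $p\ge n^{\gamma+\eta}$, then $1+p/n\le(1+p/n)^{\Omega^2}\le n^{c_1^2}$ and $\Omega^2\le(1+n/p)\log n$. Moreover,

$$(n/p)^{t+D/4}p^{1/2}/n=(n^\gamma/p)^{t+D/4-1/2}\le n^{-\eta},\qquad p^{1/2}/n\le n^{-1/3}.$$

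Hence $\nu\Omega^{2t}\to0$ if $c_1$ is small. The same identity shows that $\nu\le C\Omega^{-2t}$ for the choice of $\Omega$ in Remark 2.

Part (i) now follows from Proposition 2 and Chebyshev's inequality. In part (ii), Propositions 1 and 2 make $E(T)\Omega^{2t}$ as large as we wish when the constant in the statement is large. Chebyshev's inequality applies again. The argument covers every law in $\mathcal P$ with $\theta\le\theta_0$. □

*Proof of Theorem 2: upper bounds.* Theorem 1 covers the two subclasses. For $\mathcal P$, it remains to detect $\theta>\theta_0$ when $n\ge Cp$.

Fix a small $\epsilon>0$. Truncation and the Arzelà–Ascoli theorem give a finite set of bounded, uniformly Lipschitz functions $h$ that approximates every admissible $F$ within $\epsilon$ in $L_2$. This set does not depend on $p$. Take also an $\epsilon$-net of matrices $B$, of size at most $(C/\epsilon)^{pd}$. Let $(\hat h,\hat B)$ minimize over these sets the sample mean of

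$$|h(B^{\mathrm T}X)|^2-2h(B^{\mathrm T}X)^{\mathrm T}G\,1(|G|\le C_\epsilon).$$

Here $C_\epsilon$ is chosen so that the truncation changes each expectation by at most $\epsilon^2$.

When $n/p$ is large, Hoeffding's inequality and a union bound show that the fitted function is within $C\epsilon$ of $F(U)$ in $L_2$, with probability at least $1-\alpha/8$. Condition A3 then gives $|Q_{\hat B}\beta|\le C\epsilon$. With the same probability, the sample mean $\hat\Gamma$ is within $\epsilon$ of $\Gamma$. On both events, $|Q_{\hat B}\hat\Gamma|$ is within $C\epsilon$ of $|Q_\beta\Gamma|$.

The latter is zero under linearity, and exceeds $\theta_0/L$ when $\theta>\theta_0$, by (A3). We therefore reject if the test of Theorem 1 rejects or if $|Q_{\hat B}\hat\Gamma|>\theta_0/(2L)$. □

*Proof of Theorem 2: lower bounds.* It suffices to construct mixtures of null laws and of alternatives with $\Delta\ge c\rho$, all in $\mathcal P_{\rm loc}\cap\mathcal P_{\rm mon}$, whose total variation distance is less than $1-\alpha$. For a simple null and one-observation likelihood ratios $\ell_v$, we use

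$$1+\chi^2=E_{v,v'}\{E_0(\ell_v\ell_{v'})\}^n,\tag{A10}$$

where $v,v'$ are independent draws from the prior. Independent uniform unit vectors in $\mathbb R^q$ satisfy $E\exp(xv^{\mathrm T}v')\le\exp\{x^2/(2q)\}$. Below, $\phi$ denotes a standard normal density and $\varepsilon$ independent standard normal noise.

All constructions after the first are written for $d=1$. For larger $d$, append $d-1$ independent standard normal covariates $X_j$, with responses $X_j+\varepsilon_j$. This changes only constants.

In every construction, all marginal densities of $X$ of dimension at most $2d$ lie between $ce^{-|x|^2/c}$ and $c^{-1}e^{-c|x|^2}$. The upper envelope gives Condition A1. The lower envelope reduces identifiability in Condition A3 to the case of a spherical normal $X$. There, Bessel's inequality gives the lower bound $c|Q_BE\{XF(U)^{\mathrm T}\}|^2$, and $E\{XF(U)^{\mathrm T}\}$ is $\beta$ times a diagonal matrix with entries bounded away from zero. Condition A2 and smoothness of the links are immediate. We therefore check only standardization, $\Delta$ and Condition A4. Taking the amplitude constants small ensures $\Delta\le\delta_0$.

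*Construction 1: a fixed subspace.* Let $X=(U,Z)$ and $G=U+\varepsilon$, with $X$ standard normal under the null. Take a nonzero smooth function $\psi$ supported in the unit cube, with $\int\psi=0$ and $\int u\psi(u)\,du=0$. For an integer $\Omega$, let $\psi_j(u)=\psi\{\Omega(u-u_j)\}$ be its $\Omega^d$ copies with disjoint supports in that cube. Under the alternative, $X$ has density

$$\phi(z)\Big\{\phi(u)+a\sum_j\psi_j(u)\sin(v_j^{\mathrm T}z)\Big\},\qquad a=c\Omega^{-t},$$

where the $v_j$ are independent uniform unit vectors.

This law is standardized, and $r=ae^{-1/2}\sum_jv_j\psi_j$. Hence $\Delta\asymp a$. Condition A4 follows by interpolation between integer Sobolev norms. Since $E_0\{\sin(v^{\mathrm T}Z)\sin(v'^{\mathrm T}Z)\}=e^{-1}\sinh(v^{\mathrm T}v')$, the quantity (A10) is at most $\exp(Cn^2a^4\Omega^{-d}/p)$. Taking $\Omega^{4t+d}\asymp n^2/p$ gives the lower bound $c(p^{1/2}/n)^{2t/(4t+d)}$.

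*Construction 2: a small rotation, for $p\le n$.* Under both hypotheses, let $X=(X_1,Z)$ with $X_1\sim N(0,1)$ and

$$Z\mid X_1\sim N\big[0,\{1+\tfrac12\sin(\Omega X_1)\}I\big].$$

This law is standardized. Under the null, $Y=X_1+\varepsilon$, and linearity holds. Under the alternative, $Y=X_1+\tau v^{\mathrm T}Z+\varepsilon$, where $v$ is a uniform unit vector, $\tau=c\Omega^{-t-1}$ and $\Omega^{2t+2}=n/p^{1/2}$. We have

$$E_0(\ell_v\ell_{v'})=E\exp(\tau^2v^{\mathrm T}Z\,v'^{\mathrm T}Z)\le1+\tau^2v^{\mathrm T}v'+C\tau^4.$$

Thus (A10) is at most $\exp(Cn^2\tau^4/p)$, which is close to one for small $c$.

Up to rescaling by $(1+\tau^2)^{1/2}$, the only nonzero component of $\tilde r$ is

$$E\{(v^{\mathrm T}Z-\tau X_1)e^{i\omega(X_1+\tau v^{\mathrm T}Z)}\}=\tau E\{A_\omega(\Omega X_1)e^{i\omega X_1}\}.$$

Here we have integrated out $Z$ and integrated by parts in $X_1$, and

$$A_\omega(y)=\{\tfrac12i\omega\sin y+\tfrac14\omega^2\tau^2\Omega\cos y\}\exp\{-\omega^2\tau^2(2+\sin y)/4\}.$$

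In terms of the Fourier coefficients $A_{\omega j}$ of this periodic function, the component equals $\tau\sum_jA_{\omega j}e^{-(\omega+j\Omega)^2/2}$.

Repeated differentiation in $y$ gives $|A_{\omega j}|\le C_l(|\omega|+\Omega)(1+|j|)^{-l}$ for every $l$. The Sobolev norm is therefore at most $C\tau\Omega^{t+1}$, and Condition A4 holds. On $|\omega+\Omega|\le1$ we have $A_{\omega1}=\omega/4+O(\tau^2\Omega^3)$, and the other terms are negligible. Hence $\Delta\asymp\tau\Omega$, which gives the lower bound $c(p^{1/2}/n)^{2t/(4t+4)}$.

Constructions 1 and 2 settle the first range in (3).

*Construction 3: an unresolved frequency, for $p\ge n^\gamma$.* Write $X=(X_0,W_1,W_2)$ with $X_0\in\mathbb R^q$ and $q=p-2$. Draw $b\sim N(0,I_q/q)$, and let $Y=z+\varepsilon$ with $z=b^{\mathrm T}X_0$. Under the null, $X$ is standard normal. Under the alternative, multiply its density by

$$1+a\,\mathrm{sgn}(W_1)\cos(\Omega z)+a\,\mathrm{sgn}(W_2)\sin(\Omega z),\tag{A11}$$

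where $a=c\Omega^{-t}$, $\Omega^2=C_2(1+n/p)\log n$ and $C_2$ is large.

Let $\mathbf X$ be the $n\times q$ matrix of observations on $X_0$, and put $\kappa=8(n+p)$. The event $\mathcal E=\{\mathbf X^{\mathrm T}\mathbf X\le\kappa I\}$ has the same probability under both mixtures, and this probability tends to one. On $\mathcal E$, also reveal $(\kappa I-\mathbf X^{\mathrm T}\mathbf X)^{1/2}b$ plus independent standard normal noise. This can only increase the distance between the mixtures.

The null posterior of $b$ is now normal with covariance $I/(q+\kappa)$, whatever the data. The difference $\delta$ of two posterior draws is therefore $N\{0,2I/(q+\kappa)\}$, independently of the data. The likelihood ratio $\mathcal L$ of the mixtures is the posterior mean of the product of (A11) over the sample. Averaging over the signs gives

$$E_0(\mathcal L^21_{\mathcal E})\le E\prod_{l=1}^n\{1+a^2\cos(\Omega\delta^{\mathrm T}X_{0l})\}=E\big(1+a^2e^{-\Omega^2|\delta|^2/2}\big)^n.$$

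Outside an event of probability at most $e^{-q/8}$, we have $\Omega^2|\delta|^2/2\ge2\log n$. The right-hand side is thus at most $e^{1/n}+e^{na^2-q/8}$. Because $t\ge1$, we have $na^2=o(p)$, and this bound tends to one. The total variation distance therefore tends to zero.

Two changes put the laws in the required class. Restrict the prior to $1/2\le|b|^2\le2$. In (A11), subtract $e^{-\Omega^2|b|^2/2}$ from the cosine and $\Omega e^{-(\Omega^2-1)|b|^2/2}\sin z$ from the sine. The covariates are then exactly standardized, and both changes cost $o(1)$ in total variation.

The two nonzero components of $r(u)$ are $a(2/\pi)^{1/2}\phi(u)$ times the corrected cosine and sine at $z=|b|u$. Hence $\Delta\asymp a$ and Condition A4 holds. This gives the second rate in (3) whenever $p\le C_3n$, for any fixed $C_3$.

*Construction 4: matched moments, for $p>C_3n$.* Take $C_3$ large. Write $X=(X_0,W)$, draw a uniform unit vector $b$, and put $U=b^{\mathrm T}X_0$. Under the null, let $Y=\pm1$ with equal probabilities, and let $U\mid Y\sim N(\mu Y,1/2)$ with $\mu=2^{-1/2}$. All remaining coordinates are independent standard normal. Then $X$ is standardized, linearity holds, and $F(u)=\tanh(2^{1/2}u)$ satisfies (2). Put

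$$K=20+\lceil8\log n/\log(p/n)\rceil.$$

We construct a bounded function $h$, of frequency $O(K^{1/2})$, that is orthogonal to all polynomials of degree below $K$ under both laws $N(\pm\mu,1/2)$. Let $s=K^{-1/2}$ and $l=AK$, where $A$ is a large fixed integer. Let $\sum_{j<2K}\xi_jx^j$ be the remainder of $x^l$ on division by $(x-e^{i\mu s})^K(x-e^{-i\mu s})^K$. A divided difference of order $j$ of $x^l$ at points of the unit circle has modulus at most $\binom lj$. Newton's interpolation formula therefore gives $\sum_j|\xi_j|\le\sum_j\binom lj2^j=3^l$. Define

$$h(u)=\mathrm{Re}\Big\{e^{ilsu}-\sum_{j<2K}\xi_je^{-s^2(l^2-j^2)/4}e^{ijsu}\Big\}.$$

Under $N(\pm\mu,1/2)$, the $k$th Hermite coefficient of $e^{i\omega u}$ is proportional to $\omega^ke^{\pm i\mu\omega-\omega^2/4}$. Divisibility gives $l^ke^{\pm i\mu sl}=\sum_j\xi_jj^ke^{\pm i\mu sj}$ for $k<K$, which proves the orthogonality. Also,

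$$|h(u)-\cos(AK^{1/2}u)|\le3^{AK}e^{-(A^2-4)K/4}\le1/10.$$

Under the alternative, multiply the density by $1+a\,\mathrm{sgn}(W)h(U)$, with $a=cK^{-t/2}$. The link is unchanged, and orthogonality preserves standardization. The only nonzero component of $r$ is $a(2/\pi)^{1/2}fh$. Hence $\Delta\asymp a$ and Condition A4 holds.

Change the observations from null to alternative one at a time. At the step that changes observation $j$, reveal the other $n-1$ observations and their values of $U$. Collect these values in $\mathbf u$, and the corresponding values of $X_0$ in $\mathbf X$. By rotational invariance, the conditional law of $b$ is that of $b_0+(1-|b_0|^2)^{1/2}v$. Here $b_0$ is the known projection of $b$ on the row space of $\mathbf X$, and $v$ is uniform on the unit sphere of its orthogonal complement.

The matrix $\mathbf X\mathbf X^{\mathrm T}$ dominates a Wishart matrix with $p-2$ degrees of freedom. With probability at least $1-Ce^{-cn}$, therefore,

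$$|b_0|^2=\mathbf u^{\mathrm T}(\mathbf X\mathbf X^{\mathrm T})^{-1}\mathbf u\le Cn/p.$$

Let $\ell_y$ be the ratio of the $N(\mu y,1/2)$ density to $\phi$; it is bounded. Relative to the standard normal law, the two conditional densities of observation $j$, given $Y_j=y$, differ by $a\,\mathrm{sgn}(w)E_b\{(\ell_yh)(b^{\mathrm T}x_0)\}$. The function $\ell_yh$ has no standard Hermite coefficient of degree below $K$. The squared $L_2$ norm of the difference is thus at most

$$CE|b^{\mathrm T}b'|^K\le C\{Cn/p+C(K/p)^{1/2}\}^K,$$

where $b'$ is a conditionally independent copy of $b$.

The expression in braces is at most $\max\{(n/p)^{1/2},n^{-1/4}\}$. By the choice of $K$, each step costs $O(n^{-2})$ in total variation, and the $n$ steps together cost $o(1)$. Finally $K^{-t/2}\asymp\rho$, which completes the proof. □

*Proof of Theorem 3.* As before, it suffices to take $d=1$, and the envelope argument verifies Conditions A1 and A3. Let $v$ be a uniform unit vector orthogonal to the first axis $e_1$.

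For (i), let the law of $Z$ be the equal mixture of $N(0,1)$ and the uniform law on $[-3^{1/2},3^{1/2}]$. Its characteristic function $\varphi$ is real, tends to zero and takes negative values. It therefore attains a negative minimum at some $\kappa>0$, where $\varphi'(\kappa)=0$.

Under the alternative, let $v^{\mathrm T}X=Z$, with the other coordinates independent standard normal, and let $Y=\pm1$ with $E(Y\mid X)=\frac12\sin\{\kappa(X_1+Z)\}$. Under the null, let $X$ be standard normal and $E(Y\mid X)=\frac12\varphi(\kappa)\sin(\kappa X_1)$. In both cases $\Gamma=\frac12\varphi(\kappa)\kappa e^{-\kappa^2/2}e_1\ne0$. Under the alternative,

$$E\{(Z-X_1)e^{i\omega(X_1+Z)}\}=-i\{\varphi'(\omega)+\omega\varphi(\omega)\}e^{-\omega^2/2}.$$

This is nonzero at $\kappa$ and decays rapidly. Hence $\Delta$ is a positive constant and Condition A4 holds.

The pair $(X_1,Y)$ has the same law under both hypotheses. Also, $E(Z\mid X_1,Y)=0$ because $\varphi'(\kappa)=0$. Given $(X_1,Y)$, the bounded likelihood ratio therefore has constant term one and no linear term in its Hermite expansion in $v^{\mathrm T}X$. It follows that $E_0(\ell_v\ell_{v'})\le1+C(v^{\mathrm T}v')^2$. Thus (A10) is at most $(1-Cn/p)^{-1/2}$, which is close to one when $n/p$ is small.

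For (ii), let $Y=X_1+\varepsilon$, with $X$ standard normal under the null. Under the alternative, multiply the density by

$$1+\tfrac14\sin(X_1)\{\cos(v^{\mathrm T}X)-e^{-1/2}\}.$$

Standardization and linearity are preserved, while $\mathrm{var}(v^{\mathrm T}X\mid X_1)=1-\frac14e^{-1/2}\sin X_1$. The likelihood ratio again has constant term one and no linear Hermite term, so the same bound applies. □

## References

Bierens, H. J. (1990). A consistent conditional moment test of functional form. *Econometrica* **58**, 1443–58.

Butucea, C. (2007). Goodness-of-fit testing and quadratic functional estimation from indirect observations. *Ann. Statist.* **35**, 1907–30.

Cai, T. T. & Low, M. G. (2011). Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Ann. Statist.* **39**, 1012–41.

Diakonikolas, I., Kane, D. M. & Stewart, A. (2017). Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. In *Proc. 58th IEEE Symp. Found. Comp. Sci.*, 73–84.

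Eaton, M. L. (1986). A characterization of spherical distributions. *J. Mult. Anal.* **20**, 272–6.

Guerre, E. & Lavergne, P. (2002). Optimal minimax rates for nonparametric specification testing in regression models. *Economet. Theory* **18**, 1139–71.

Guo, X., Wang, T. & Zhu, L. X. (2016). Model checking for parametric single-index models: a dimension reduction model-adaptive approach. *J. R. Statist. Soc.* B **78**, 1013–35.

Hall, P. & Li, K. C. (1993). On almost linearity of low dimensional projections from high dimensional data. *Ann. Statist.* **21**, 867–89.

Ingster, Y. I. & Suslina, I. A. (2003). *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. New York: Springer.

Ingster, Y. I., Tsybakov, A. B. & Verzelen, N. (2010). Detection boundary in sparse regression. *Electron. J. Statist.* **4**, 1476–526.

Kalai, A. T. & Sastry, R. (2009). The Isotron algorithm: high-dimensional isotonic regression. In *Proc. 22nd Conf. Learning Theory*.

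Kong, W. & Valiant, G. (2018). Estimating learnability in the sublinear data regime. In *Adv. Neural Info. Proces. Syst.* **31**.

Lepski, O., Nemirovski, A. & Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. *Prob. Theory Rel. Fields* **113**, 221–53.

Li, K. C. (1991). Sliced inverse regression for dimension reduction (with discussion). *J. Am. Statist. Assoc.* **86**, 316–42.

Li, K. C. & Duan, N. (1989). Regression analysis under link violation. *Ann. Statist.* **17**, 1009–52.

Lin, Q., Li, X., Huang, D. & Liu, J. S. (2021). On the optimality of sliced inverse regression in high dimensions. *Ann. Statist.* **49**, 1–20.

Lin, Q., Zhao, Z. & Liu, J. S. (2018). On consistency and sparsity for sliced inverse regression in high dimensions. *Ann. Statist.* **46**, 580–610.

Ma, Y. & Zhu, L. P. (2012). A semiparametric approach to dimension reduction. *J. Am. Statist. Assoc.* **107**, 168–79.

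Ma, Y. & Zhu, L. P. (2013). Efficiency loss and the linearity condition in dimension reduction. *Biometrika* **100**, 371–83.

Portier, F. & Delyon, B. (2011). Test function: a new approach for covering the central subspace. arXiv:1106.1056.

Sawaya, K., Uematsu, Y. & Imaizumi, M. (2024). High-dimensional single-index models: link estimation and marginal inference. arXiv preprint.

Steinberger, L. & Leeb, H. (2018). On conditional moments of high-dimensional random vectors given lower-dimensional projections. *Bernoulli* **24**, 565–91.

Stute, W. & Zhu, L. X. (2005). Nonparametric checks for single-index models. *Ann. Statist.* **33**, 1048–83.

Zheng, J. X. (1996). A consistent test of functional form via nonparametric estimation techniques. *J. Economet.* **75**, 263–89.
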